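\documentclass{ifacconf}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\bS}{\mathbf S}
\newcommand{\bB}{\mathbf B}
\newcommand{\de}{\mathrm d}
\begin{document}
\begin{frontmatter}

\title{The Value of Network Information for Interventions on the Linear Threshold Model in Large-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least-cost influence problem with a common linear cost, for a planner who knows the types of the $n$ agents and receives $nR$ nats of arbitrary information about their links. We assume finitely many types, relative thresholds below one, and a sufficiently high adoption target. On the undirected configuration model with large mean degree $k$, we prove that the least cost per agent, as $n$ grows, is $k\mc A-\sqrt k\,\mc E(R)+O(k^{2/5})$. Here $\mc A$ is an explicit area and $\mc E$ is a Legendre transform of a spin glass free energy. The formula covers the whole range from statistical to full knowledge, and shows that one bit per agent is as good as full knowledge at this precision. For regular networks with majority thresholds the spin glass is the Sherrington--Kirkpatrick model, and $\mc E$ has a phase transition at $R=1/4$. The proof reduces the problem to constrained minimum cuts on every undirected expander of large degree. For regular directed random networks with a common threshold, we also find the leading saving at small rates.
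\end{abstract}

\end{frontmatter}

\section{Introduction}
In the linear threshold model (LTM) of \cite{Gra}, an agent adopts a behavior when enough of its neighbors have adopted it. Since \cite{KKT}, much work has asked how to start a large cascade cheaply. In the least-cost influence problem (LCIP), a planner pays to lower individual thresholds. The problem is NP-hard, and its input is the entire network (\cite{Cor,Gun}).

\cite{CMCF} proposed to work with the statistics of degrees and thresholds alone. They turn a mean-field approximation on the configuration model (CM), due to \cite{RCF}, into a linear program. On two undirected real networks with linear costs, its solutions perform well. Their optimality results concern the mean-field problem. They leave open what the true optimum is, how much a statistical planner loses, and how much the planner must learn to recover the loss.

Related questions have been studied for seeding. \cite{FKR} find the order of the smallest contagious set in Erd\H os--R\'enyi graphs, and \cite{GS} give cavity predictions for random regular graphs. \cite{AkMS} and \cite{EEMR} study the value of network data for cascades with independent transmissions. For the LCIP, \cite{CDF} give a formulation over activation orders, a conservation law on undirected graphs, general bounds, and exact solutions on trees and complete graphs. We know of no earlier result that determines the value of network information for the LCIP.

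In this paper we answer the three questions for linear costs and large degrees. Let an advisor who sees the network send the planner any message of $nR$ nats. On the undirected CM with finitely many types and mean degree $k$, the least cost per agent is
\begin{equation}\label{eq:main}
k\mc A-\sqrt k\,\inf_{\beta>0}\frac{R+f(\beta)}{\beta}+O(k^{2/5}),
\end{equation}
where $n\to\infty$ first (Theorem~\ref{thm:main}). The constant $\mc A$ is the area by which the threshold distribution falls short of the diagonal, and $f$ is the free energy of an explicit Gaussian spin system. The case $R=0$ is the statistical planner, and $R=\infty$ is the original LCIP. For regular networks with majority thresholds, \eqref{eq:main} reads $k/8-\sqrt{Rk}/4$ for $R\le1/4$ and $k/8-\mathsf P_*\sqrt k/4$ for $R\ge\log2$, up to the same error. Here $\mathsf P_*\approx0.7632$ is the Parisi constant.

Two structural facts lead to \eqref{eq:main}. First, every cheap successful intervention encodes sparse cuts, which can be read off the incentives without seeing a link. Second, on the CM these cuts and a bounded number of link averages suffice to build an almost equally cheap intervention. For a fully informed planner, the equivalence with cuts holds on every undirected expander of large degree (Theorem~\ref{thm:det}).

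Several tools are borrowed. The Gaussian approximation of cuts follows \cite{DMS}, who found the Parisi constant in minimum bisection; see also \cite{Sen}. The existence of the limit follows the argument of \cite{GT}, and random codebooks go back to \cite{Sha}. Our interventions exploit the linear response of uniform thresholds, as in \cite{KKT}. Cuts also govern the energy barriers of the Ising model on random graphs (\cite{DHJN}).

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:det} and~\ref{sec:random} treat deterministic and random networks. Section~\ref{sec:reg} gives explicit formulas for regular networks, including directed ones, and Section~\ref{sec:conc} concludes.

\textbf{Notation.} We write $\one_S$ for the indicator of $S$, $A'$ for the transpose of $A$, and $x_+=\max(x,0)$. Logarithms are natural. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$ with all other parameters fixed.

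\section{Dynamics, Intervention and Information}\label{sec:model}
A network is a directed multigraph without self-loops on $\mc V=\{1,\dots,n\}$, with adjacency matrix $A$. We always assume that in- and out-degrees agree: $A\one=A'\one=\kappa$. The network is undirected if $A=A'$.

\subsection{The dynamics and the optimization problem}
Agent $i$ has a threshold $\rho_i$ in $\{0,\dots,\kappa_i\}$. An \emph{intervention} is an integer vector $0\le h\le\rho$, with cost $C(h)=\sum_ih_i$. The binary states start from $x(0)=0$ and evolve by
$$x_i(t+1)=1\iff\sum\nolimits_jA_{ij}x_j(t)\ge\rho_i-h_i.$$
The trajectory is non-decreasing and is constant from time $n$ on. Agents in state $1$ are called active. Given a tolerance $\epsilon$, the intervention is \emph{successful} if $\sum_ix_i(n)\ge(1-\epsilon)n$. The LCIP asks for the least cost $C^*$ of a successful intervention.

A planner who receives one of $N$ possible messages uses one of at most $N$ interventions. We therefore model information by lists.

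\begin{definition}
A \emph{list} $\mc L_n$ is a nonempty set of interventions that may depend on the agents' degrees and thresholds, but not on the links. Its cost $C(\mc L_n)$ on a network is the least cost of a successful member, or $+\infty$ if there is none. A sequence of lists has \emph{rate} $R\in[0,\infty]$ if $\limsup n^{-1}\log|\mc L_n|\le R$.
\end{definition}

\subsection{Mixing networks}
Let $W=\sum_i\kappa_i$ and $\pi_i=\kappa_i/W$. We call $\pi(S)=\sum_{i\in S}\pi_i$ the \emph{weight} of $S$. Put $\langle x,y\rangle=\sum_i\pi_ix_iy_i$, with norm $\|\cdot\|$, and $\pi(x)=\langle x,\one\rangle$. Define
$$P_{ij}=A_{ij}/\kappa_i,\qquad\Delta x=Px-\pi(x)\one,$$
and let $\Delta^*$ be the adjoint of $\Delta$.

\begin{definition}
A network is \emph{$\sigma$-mixing} if $\kappa_i\ge\sigma^{-2}$ and $\pi_i\le\sigma^2$ for all $i$, and $\|\Delta\one_S\|,\|\Delta^*\one_S\|\le\sigma$ for all $S\subseteq\mc V$.
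\end{definition}

For an undirected network, the last condition holds if all but one of the eigenvalues of $P$ have modulus at most $2\sigma$. By convexity, $\sigma$-mixing gives $\|\Delta x\|\le\sigma$ on $[0,1]^{\mc V}$, and hence $\|\Delta x\|\le2\sigma$ on $[-1,1]^{\mc V}$.

\subsection{Threshold profiles}\label{sec:profile}
A \emph{profile} consists of numbers
$$0\le\theta_1<\dots<\theta_L<1,\qquad0=z_0<z_1<\dots<z_L=1.$$
Fix a profile and a number $\epsilon_0<1-\theta_L$. Whenever we consider a $\sigma$-mixing network, we assume that $\epsilon n\max_i\pi_i\le\epsilon_0$ and that $\mc V$ is split into classes $V_1,\dots,V_L$ with
$$|\rho_i-\theta_l\kappa_i|\le1\quad(i\in V_l),\qquad|\pi(V_{\le l})-z_l|\le\sigma^2.$$
Here $V_{\le l}=V_1\cup\dots\cup V_l$. We write $\theta(i)=\theta_l$ for $i\in V_l$. Implicit constants depend only on the profile and $\epsilon_0$, and $\sigma$ is small enough in terms of these.

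Let $Q(t)=\theta_l$ on $(z_{l-1},z_l]$, and let $F$ be the distribution function with quantile function $Q$. Define
$$\mc A=\int_0^1(Q(t)-t)_+\,\de t=\int_0^1(z-F(z))_+\,\de z.$$
At its continuity points, $F$ is the large-degree limit of the map $\phi$ that \cite{CMCF} lift above the diagonal.

Let $J=\{t\in(0,1):Q(t)>t\}$ and
\begin{align*}
\mc B&=\{l:z_{l-1}<\theta_l<z_l\},\\
\mc R&=\{l<L:\theta_l<z_l<\theta_{l+1}\}.
\end{align*}
Up to finitely many points, $J$ is a union of intervals with disjoint closures. Their right endpoints are the $\theta_l$ with $l\in\mc B$, and their nonzero left endpoints are the $z_l$ with $l\in\mc R$. We call these points the \emph{endpoints of $J$}, and the indices in $\mc B$ \emph{bottlenecks}. Note that $\mc A>0$ if and only if $\mc B\ne\emptyset$.

\section{Optimal Intervention in Mixing Networks}\label{sec:det}
In an undirected network, let $e(S)$ count the links inside $S$ and $\mathrm{cut}(S)$ those leaving it. Define
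\begin{align*}
D(S)&=\tfrac12\langle\one_S,\Delta\one_S\rangle=e(S)/W-\pi(S)^2/2\\
&=\tfrac12\big[\pi(S)(1-\pi(S))-\mathrm{cut}(S)/W\big].
\end{align*}
On a $\sigma$-mixing network, $|D(S)|\le\sigma/2$. Since $2(D(S)-D(T))=\langle\one_S-\one_T,\Delta(\one_S+\one_T)\rangle$, also
\begin{equation}\label{eq:cont}
|D(S)-D(T)|\le\sigma\sqrt{\pi(S\triangle T)}.
\end{equation}

\begin{definition}
A \emph{cut system} is a family $\bS=(S_l)_{l\in\mc B}$ with $V_{\le l-1}\subseteq S_l\subseteq V_{\le l}$ and $|\pi(S_l)-\theta_l|\le\max_i\pi_i$. Its \emph{gain} is
$$G(\bS)=\sum_{l\in\mc B}D(S_l)-\sum_{l\in\mc R}D(V_{\le l}).$$
\end{definition}

There are at most $2^n$ cut systems, and $|G(\bS)|\le L\sigma$.

\subsection{From interventions to cuts}
Given an order of the agents, let $t_i$ be the weight of the agents preceding $i$, and let $\kappa_iy_i$ be the number of links from $i$ to them. Put $T(u)=\{i:t_i<u\}$. The agents with $t_i$ in an interval $I\subseteq[0,1]$ have weight within $\sigma^2$ of its length $|I|$. Let $\eta=\sigma\log(1/\sigma)$ and $\bar h_i=h_i/\kappa_i$.

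The next result shows that a cheap intervention almost determines when each paid agent becomes active.

\begin{lemma}\label{lem:order}
On a $\sigma$-mixing network, let $h$ be successful with $C(h)\le(\mc A+L\sigma)W$. Order the agents by activation time, with those never active last. Then:
\begin{enumerate}
\item[i)] $C(h)/W\ge\mc A-\sum_{i:\,t_i\in J}\pi_i(y_i-t_i)-O(\eta^{5/4})$;
\item[ii)] outside a set of weight $O(\sqrt\eta)$, for every endpoint $v$ of $J$, $\theta(i)<v$ implies $t_i<v$, and $\theta(i)>v$ implies $t_i>v$;
\item[iii)] for $0\le u\le\theta_l$, the sets $\{i\in V_l:\bar h_i>\theta_l-u+\sqrt\eta\}$ and $V_l\cap T(u)$ differ by weight $O(\sqrt\eta)$.
\end{enumerate}
\end{lemma}

\begin{pf}
We first show by Rademacher--Menshov chaining that
\begin{equation}\label{eq:RM}
\|y-t\|=O(\eta).
\end{equation}
Let $N$ be a power of two in $[1/\sigma,2/\sigma)$, and let $T_I=\{i:t_i\in I\}$. Sum over the dyadic intervals $I$ of one given length. With independent random signs,
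$$\sum_I\|\Delta\one_{T_I}\|^2=\E\Big\|\Delta\sum_I\pm\one_{T_I}\Big\|^2\le4\sigma^2.$$
Each $[0,j/N)$ is a union of dyadic intervals of distinct lengths. Hence the vector $b_i=\max_j|(\Delta\one_{T(j/N)})_i|$ has norm $O(\sigma\log N)$. The set of predecessors of $i$ lies between two consecutive sets $T(j/N)$, so $|y_i-t_i|\le b_i+1/N+\sigma^2$. This gives \eqref{eq:RM}.

The final active set $T$ has weight at least $1-\epsilon_0>\theta_L$, and $(P\one_T)_i\le\theta_L$ for $i\notin T$. By Chebyshev's inequality, $\pi(\mc V\setminus T)=O(\sigma^2)$. For $i\in T$,
\begin{equation}\label{eq:pay}
\bar h_i\ge(\theta(i)-y_i)_+-\sigma^2.
\end{equation}

Let $\lambda(t)=|J\cap[0,t]|$ and
$$d(\theta,t)=(\theta-t)_+-\lambda(\theta)+\lambda(t).$$
This equals $|[t,\theta]\setminus J|$ if $t<\theta$, and $|[\theta,t]\cap J|$ otherwise. Since $Q$ is non-decreasing, $d(Q(t),t)=0$, so that $\mc A=\int_0^1(\lambda(Q(t))-\lambda(t))\,\de t$. With $d_i=d(\theta(i),t_i)\ge0$, comparison with Riemann sums gives
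\begin{equation}\label{eq:dual}
\sum_i\pi_i(\theta(i)-t_i)_+=\mc A+\pi(d)+O(\sigma^2).
\end{equation}
Let $X=\{i:t_i<\theta(i)\}$. Summing \eqref{eq:pay} over $X\cap T$,
\begin{equation}\label{eq:low}
\frac{C(h)}W\ge\mc A+\pi(d)-\sum_{i\in X}\pi_i(y_i-t_i)-O(\sigma^2).
\end{equation}
By \eqref{eq:RM} and the assumption on $C(h)$, we get $\pi(d)=O(\eta)$.

Let $Z$ be the set of all $\theta_l$ and $z_l$. Each component of $[0,1]\setminus Z$ lies inside or outside $J$. So if $\mathrm{dist}(t_i,Z)>\sqrt\eta$, then either $d_i=0$ or $d_i\ge\sqrt\eta$. By Markov's inequality, outside a set of weight $O(\sqrt\eta)$ we have $t_i\notin Z$ and $d_i=0$. For these agents, no endpoint of $J$ lies strictly between $t_i$ and $\theta(i)$, which proves ii). For the same agents, $i\in X$ if and only if $t_i\in J$. Now i) follows from \eqref{eq:low}, \eqref{eq:RM} and the Cauchy--Schwarz inequality.

Finally, consider the vector with entries $\bar h_i-(\theta(i)-t_i)_+$. Its mean is at most $O(\sigma)$ by \eqref{eq:dual}. Its negative part has mean $O(\eta)$ by \eqref{eq:pay} and \eqref{eq:RM}. So its entries have modulus at most $\sqrt\eta$ outside a set of weight $O(\sqrt\eta)$. For $i\in V_l$ outside this set,
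$$t_i<u-2\sqrt\eta\ \Rightarrow\ \bar h_i>\theta_l-u+\sqrt\eta\ \Rightarrow\ t_i<u.$$
This proves iii). \hfill$\blacksquare$
\end{pf}

For an intervention $h$ and $l\in\mc B$, build $S_l(h)$ from $V_{\le l-1}$ by adding agents of $V_l$ in decreasing order of $\bar h_i$, with ties broken by index, until the weight reaches $\theta_l$. The resulting cut system $\bS(h)$ \emph{does not depend on the links}.

\begin{proposition}\label{prop:low}
On an undirected $\sigma$-mixing network, every successful $h$ satisfies
$$C(h)/W\ge\mc A-G(\bS(h))-O(\sigma^{6/5}).$$
\end{proposition}

\begin{pf}
Since $|G|\le L\sigma$, we may assume that Lemma~\ref{lem:order} applies. Every link inside $T(u)$ is counted once, at its later endpoint. Hence
$$\sum_{i\in T(u)}\pi_i(y_i-t_i)=D(T(u))+O(\sigma^2),$$
and the sum in Lemma~\ref{lem:order}(i) equals
$$\sum_{l\in\mc B}D(T(\theta_l))-\sum_{l\in\mc R}D(T(z_l))+O(\sigma^2).$$
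For $l\in\mc R$, part ii) shows that $T(z_l)$ and $V_{\le l}$ differ by weight $O(\sqrt\eta)$. For $l\in\mc B$, parts ii) and iii) show the same for $T(\theta_l)$ and
$$Y=V_{\le l-1}\cup\{i\in V_l:\bar h_i>\sqrt\eta\}.$$
The sets $Y$ and $S_l(h)$ are nested, and both have weight $\theta_l+O(\sqrt\eta)$. So they too differ by weight $O(\sqrt\eta)$. We conclude by \eqref{eq:cont}, since $\eta^{5/4}=O(\sigma^{6/5})$. \hfill$\blacksquare$
\end{pf}

\subsection{From cuts to interventions}
Consider an ordered partition $B_1,\dots,B_M$ of $\mc V$ in which each block $B_m$ lies in one class, with relative threshold $\theta^m$. Put $U_m=B_1\cup\dots\cup B_m$ and $u_m=\pi(U_m)$. We call the partition \emph{adapted} if every block is either \emph{paid}, meaning $\theta^m\ge u_m-\sigma^2$, or \emph{free}, meaning $\theta^m\le u_{m-1}+\sigma^2$. Block weights are assumed to exceed a positive constant, on which implicit constants may depend. The \emph{price} of the partition is
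$$\Psi=\sum_{m\text{ paid}}\big\langle\one_{B_m},\ \theta^m\one-\tfrac12P(\one_{U_{m-1}}+\one_{U_m})\big\rangle.$$
On an undirected network, the $m$-th term equals
\begin{multline*}
\theta^m\pi(B_m)-\big(e(U_m)-e(U_{m-1})\big)/W\\
=\int_{u_{m-1}}^{u_m}(\theta^m-t)\,\de t-D(U_m)+D(U_{m-1}).
\end{multline*}
A cut system gives an adapted partition: list the classes in order, and split each bottleneck class into $V_l\cap S_l$ and $V_l\setminus S_l$. The paid blocks correspond to $J$, so the sum telescopes to
\begin{equation}\label{eq:price}
\Psi=\mc A-G(\bS)+O(\sigma^2).
\end{equation}

\begin{proposition}\label{prop:up}
Given an undirected $\sigma$-mixing network and a cut system $\bS$, one can compute in polynomial time an intervention that activates all agents and costs at most $(\mc A-G(\bS)+O(\sigma^2))W$.
\end{proposition}

\begin{pf}
We order the agents block by block. Fill a paid block $B_m$ from its last position to its first. If $X$ is its unplaced part, $x=\pi(X)$ and $S=U_{m-1}\cup X$, then mixing provides $i\in X$ with $(P\one_S)_i\le\pi(S)+\sigma/\sqrt x$. Place $i$ last among $X$. Then $y_i-\theta^m$ is at most
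\begin{equation}\label{eq:greedy}
\sigma^2+\sigma/\sqrt x-(\pi(B_m)-x).
\end{equation}
This is positive only if $x=O(\sigma^2)$ or $\pi(B_m)-x=O(\sigma)$, and in the second case it is $O(\sigma)$. Hence $\sum_{i\in B_m}\pi_i(y_i-\theta^m)_+=O(\sigma^2)$.

Fill a free block from its first position to its last. With $S=U_m\setminus X$, choose $i\in X$ with $(P\one_S)_i\ge\pi(S)-\sigma/\sqrt x$. Now \eqref{eq:greedy} bounds $\theta^m-y_i$, so $\sum_{i\in B_m}\pi_i(\theta^m-y_i)_+=O(\sigma^2)$.

The intervention $h_i=(\rho_i-\kappa_iy_i)_+$ activates all agents, and
$$\frac{C(h)}W=\sum_{m\text{ paid}}\sum_{i\in B_m}\pi_i(\theta^m-y_i)+O(\sigma^2).$$
The double sum equals $\Psi$, and \eqref{eq:price} applies. \hfill$\blacksquare$
\end{pf}

\begin{thm}\label{thm:det}
On every undirected $\sigma$-mixing network satisfying the assumptions of Section~\ref{sec:profile},
$$C^*/W=\mc A-\max\nolimits_{\bS}G(\bS)+O(\sigma^{6/5}).$$
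If $L=1$ and $\theta_1=\theta>0$, then more precisely
$$C^*=\theta(\theta-\tfrac12)W+\tfrac12\min\nolimits_S\mathrm{cut}(S)+O(\sigma^2W),$$
where the minimum is over $|\pi(S)-\theta|\le\max_i\pi_i$.
\end{thm}

\begin{pf}
Propositions~\ref{prop:low} and~\ref{prop:up} give the first claim and the upper bound in the second. For the lower bound, let $S$ be the shortest prefix of the activation order with weight at least $\theta$. Its agents are all active, so $C(h)\ge\sum_{i\in S}\rho_i-e(S)$. Now use $2e(S)=W\pi(S)-\mathrm{cut}(S)$ and $n\le\sigma^2W$. \hfill$\blacksquare$
\end{pf}

On an expander, the statistics thus determine $C^*/W$ up to $O(\sigma)$. The correction of that order comes from one minimum cut problem for each bottleneck, together with the fixed terms $D(V_{\le l})$. For majority thresholds, $C^*$ is half the minimum bisection, up to $O(\sigma^2W)$.

\section{Optimal Intervention in Large-Scale Random Networks}\label{sec:random}
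\subsection{The configuration model}\label{sec:cm}
Fix finitely many types $a$, each with a frequency $p_a$, a relative degree $w_a$ and a relative threshold $\bar\theta_a\in[0,1)$. The $p_a$ and $w_a$ are positive rationals with $\sum_ap_a=\sum_ap_aw_a=1$. Let $n$ and $k$ range over the integers for which all $np_a/2$ and $kw_a$ are integers. There are $np_a$ agents of type $a$, with degree $kw_a$ and threshold $\lfloor\bar\theta_akw_a\rfloor$. Writing $w_i$ for the relative degree of agent $i$, we have $W=nk$ and $\pi_i=w_i/n$.

Grouping types by relative threshold gives a profile that does not depend on $n$ or $k$. We assume
\begin{equation}\label{eq:eps}
0<\epsilon<(1-\theta_L)/\max\nolimits_aw_a.
\end{equation}
From now on, constants may depend on the types and on $\epsilon$, but not on $n$, $k$ or $R$.

In the \emph{undirected CM}, agent $i$ has $\kappa_i$ stubs, and all stubs are paired uniformly. In the \emph{directed CM}, it has $\kappa_i$ out-stubs and $\kappa_i$ in-stubs, matched by a uniform bijection. Both models are conditioned on having no self-loops.

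We use three standard facts (\cite{Wor,Hof}). First, for fixed $k$ the conditioning event has probability bounded away from zero, so we may ignore it when proving that an event holds w.h.p. Second, the CM is \emph{locally tree-like}: for each fixed radius, w.h.p. all but $o(n)$ of the balls of that radius are trees. Third, when pairs are revealed one at a time, the conditional laws given two different partners of a stub can be coupled to differ by one \emph{switching}, an exchange of partners between two pairs.

\begin{lemma}\label{lem:mix}
Both CMs are w.h.p. $\sigma$-mixing with $\sigma=c_0/\sqrt k$, for a constant $c_0$.
\end{lemma}

\begin{pf}
Consider the undirected model, and fix $S$ and $y$ with $\|y\|=1$. The quantity $W\langle y,P\one_S\rangle$ is a sum over stubs. A stub of agent $i$ contributes $y_i$ if its partner lies in $S$, and $0$ otherwise. Its mean is $W\pi(y)\pi(S)+O(1)$.

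Reveal the partners in decreasing order of $|y_i|$. A stub of $i$ then produces a martingale increment of at most $4|y_i|$. By Azuma's inequality, a deviation $b$ has probability at most $2e^{-b^2/(32W)}$. Take $b=10\sqrt{nW}$ and a union bound over the $2^n$ sets and a $1/2$-net of at most $5^n$ unit vectors. This gives $\max_S\|\Delta\one_S\|\le21/\sqrt k$ w.h.p.

In the directed model, sum over out-stubs for $\Delta$ and over in-stubs for $\Delta^*$. The conditions on $\kappa_i$ and $\pi_i$ hold for large $c_0$ and $n$. \hfill$\blacksquare$
\end{pf}

\subsection{Intervening without knowing the links}
Proposition~\ref{prop:up} uses the entire network. We now attain almost the same cost from an adapted partition and $2M$ numbers. Let $\alpha_m^-$ and $\alpha_m^+$ be within $\sigma^2$ of
\begin{equation}\label{eq:alpha}
\frac{\langle\one_{B_m},P\one_{U_{m-1}}\rangle}{\pi(B_m)}\quad\text{and}\quad\frac{\langle\one_{B_m},P\one_{U_m}\rangle}{\pi(B_m)},
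\end{equation}
respectively. Let $\ell_m$ be the affine map sending $u_{m-1},u_m$ to $\alpha_m^-,\alpha_m^+$. By mixing, $|\ell_m(v)-v|\le c_1\sigma$ on $[u_{m-1},u_m]$, for a constant $c_1$.

Give the agents independent uniform \emph{marks} $\xi_i\in[0,1]$. Put $s=\sigma^{2/3}$ and $\mu=\sigma^{5/4}$. For $i\in B_m$, let $v_i=u_{m-1}+\xi_i\pi(B_m)$ and
\begin{equation}\label{eq:decoder}
\begin{aligned}
\vartheta_i&=\ell_m(v_i)-\mu-s\,\one\{\min\nolimits_j|v_i-u_j|\le2s\},\\
h_i&=\big(\rho_i-(\lceil\kappa_i\vartheta_i\rceil-1)_+\big)_+.
\end{aligned}
\end{equation}
The thresholds are spread almost uniformly over each block. As a result, the individual fluctuations in exposure, which the planner cannot see, cancel to first order.

\begin{proposition}\label{prop:dec}
Fix a small $\sigma$. Consider a locally tree-like sequence of $\sigma$-mixing networks with bounded degrees, each with an adapted partition. W.h.p. over the marks, the intervention \eqref{eq:decoder} costs at most $(\Psi+O(\sigma^{5/4}))W$ and activates a set of weight at least $1-2s$.
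\end{proposition}

\begin{pf}
Sample an agent $i$ from $\pi$, and drop the index $i$. Then $v$ is uniform on $[0,1]$, and its conditional density given the agent is $O(1)$.

\emph{Cost.} We have $\bar h_i\le(\theta(i)-\vartheta_i)_++2\sigma^2$. The last two terms of $\vartheta_i$ add at most $\mu+O(s^2)$ to the mean. On a free block, $(\theta^m-\ell_m(v))_+$ has mean $O(\sigma^2)$. On a paid block, so does $(\ell_m(v)-\theta^m)_+$, and therefore $(\theta^m-\ell_m(v))_+$ has mean $\theta^m-(\alpha_m^-+\alpha_m^+)/2+O(\sigma^2)$. Thus $\E C(h)/W\le\Psi+O(\mu)$. The cost is a sum of independent bounded terms, so it concentrates.

\emph{A recursion.} For $x\in[0,1]^{\mc V}$, let $\kappa_iY_i$ be a sum of independent Bernoulli variables, one of mean $x_j$ for each link from $i$ to $j$, independent of the marks. Define $\Phi(x)_i=\mathbb P(\vartheta_i\le Y_i)$, and let $x^0=0$ and $x^{t+1}=\Phi(x^t)$. These iterates are non-decreasing.

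Let $\tau=\lceil\sigma^{-4}\rceil$. If the ball of radius $\tau$ around $i$ is a tree, then $i$ is active at time $\tau$ with probability at least $x_i^\tau$. To see this, let each agent in the tree count only its children, whose states are then independent. This can only delay activation. The one omitted parent is compensated by the $-1$ in \eqref{eq:decoder}, and the claim follows by induction from the leaves.

The states at time $\tau$ depend on the marks within a bounded distance, so their weighted mean has variance $O(1/n)$. It therefore suffices to show that $\pi(x^\tau)>1-s$.

Some iterate $x=x^t$ with $t\le\tau$ satisfies
\begin{equation}\label{eq:fix}
\pi(\Phi(x))\le\pi(x)+\sigma^4,
\end{equation}
and hence $\|\Phi(x)-x\|\le\sigma^2$. Let $z=\pi(x)$, and suppose that $z\le1-s$. We contradict \eqref{eq:fix} using
\begin{equation}\label{eq:var}
\E(Y-z)^2\le\|\Delta x\|^2+\sigma^2/4\le2\sigma^2.
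\end{equation}

\emph{Case 1: $z$ is within $s$ of some $u_j$.} Suppose that $\vartheta>Y$. If $v<z$, then $v\in(Y-c_1\sigma,z)$. If $z\le v\le z+s$, then the extra reduction in \eqref{eq:decoder} applies, and $v\in(Y+s-c_1\sigma,z+s]$. Both intervals have length at most $|Y-z|+c_1\sigma$. By the density bound and \eqref{eq:var}, $\mathbb P(v\le z+s,\ \vartheta>Y)=O(\sigma)$. So $\pi(\Phi(x))\ge z+s-O(\sigma)$, contradicting \eqref{eq:fix}.

\emph{Case 2: $u_{m-1}+s<z<u_m-s$.} Put $B=B_m$, $q=(z-u_{m-1})/\pi(B)$ and $\bar x=\one_{U_{m-1}}+q\one_B$, so that $\bar x_i=\mathbb P(v_i\le z)$. Since $|\vartheta-v|\le2s$, the events $\{\vartheta\le Y\}$ and $\{v\le z\}$ differ only when $|v-z|\le|Y-z|+2s$. Hence $\|\Phi(x)-\bar x\|=O(s)$, and so $\|x-\bar x\|=O(s)$. As $\pi(x)=\pi(\bar x)$,
$$\langle\one_B,P(x-\bar x)\rangle=\langle\Delta^*\one_B,x-\bar x\rangle=O(\sigma s).$$
By \eqref{eq:alpha}, the mean of $Y$ on $B$ is therefore $\alpha_m^-+q(\alpha_m^+-\alpha_m^-)+O(\sigma s)$. For $i\in B$ and real $y$,
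$$\mathbb P(\vartheta_i\le y)\ge\frac{y+\mu-\alpha_m^--(y+\mu-\alpha_m^+)_+}{\alpha_m^+-\alpha_m^-}.$$
We have $\alpha_m^+-\mu\ge z+s/2$, and $(b-s/2)_+\le b^2/(2s)$ for all real $b$. By \eqref{eq:var}, the positive part has mean $O(\sigma^2/s)$ at $y=Y$. Since $\sigma s+\sigma^2/s=O(\sigma^{4/3})$, we obtain $\langle\one_B,\Phi(x)\rangle\ge q\pi(B)+\mu/2$.

For $i\in B_j$ with $j<m$, we have $\alpha_j^+\le z-s/2$ and
$$\mathbb P(\vartheta_i>y)\le(\alpha_j^+-y)_+/(\alpha_j^+-\alpha_j^-).$$
The same estimate gives $\langle\one_{U_{m-1}},\Phi(x)\rangle\ge u_{m-1}-O(\sigma^{4/3})$. Altogether $\pi(\Phi(x))\ge z+\mu/2-O(\sigma^{4/3})$, again contradicting \eqref{eq:fix}. \hfill$\blacksquare$
\end{pf}

\subsection{Gaussian reformulation}
For a matrix $K$, symmetric in the undirected case, let $\Gamma(K)$ be the sum of $K_{ij}$ over the links, each counted once. With independent standard normal variables $g_{ij}$, let
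$$H(K)=\frac1{\sqrt{\chi n}}\sum_{i,j}g_{ij}\sqrt{w_iw_j}\,K_{ij},$$
where $\chi=2$ for the undirected CM and $\chi=1$ for the directed one.

\begin{proposition}\label{prop:gauss}
Fix $b>0$. Let $\mc K$ be a nonrandom family of at most $e^{bn}$ such matrices, with $|K_{ij}|\le b$ and $K\pi=K'\pi=0$. Then w.h.p., with a constant depending also on $b$,
$$\max_{K\in\mc K}\Gamma(K)=\sqrt k\,\E\max_{K\in\mc K}H(K)+O(nk^{1/3}).$$
\end{proposition}

\begin{pf}
See Appendix~\ref{app:gauss}. \hfill$\blacksquare$
\end{pf}

For a cut system, put $x^l=\one_{S_l}-\pi(S_l)\one$ and $K_{\bS}=\sum_{l\in\mc B}x^l(x^l)'$. In the undirected CM,
\begin{equation}\label{eq:gamma}
\Gamma(K_{\bS})=W\sum\nolimits_{l\in\mc B}D(S_l).
\end{equation}
Write $H(\bS)=H(K_{\bS})$. This is a Sherrington--Kirkpatrick (SK) Hamiltonian with weights and constraints, and it does not depend on $k$.

The type-preserving permutations split the cut systems into $n^{O(1)}$ orbits. Let $\nu$ be the law of a uniform element of a uniformly chosen orbit. Define
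\begin{align*}
f_n(\beta)&=\frac1n\,\E\log\sum\nolimits_{\bS}\nu(\bS)e^{\beta H(\bS)},\\
\mc E_n(R)&=\frac1n\max_{|\mc C|\le e^{nR}}\E\max_{\bS\in\mc C}H(\bS),
\end{align*}
where $\mc C$ ranges over nonempty sets of cut systems, called \emph{codebooks}.

\begin{proposition}\label{prop:limit}
For $\beta>0$, the limit $f(\beta)=\lim_nf_n(\beta)$ exists. Moreover, $\mc E_n$ converges uniformly to
$$\mc E(R)=\inf_{\beta>0}\frac{R+f(\beta)}\beta.$$
This function is continuous and concave, vanishes at $0$, and is constant for $R\ge\log2$. If $\mc A>0$, then $\mc E(R)/\sqrt R$ lies between two positive constants on $(0,\log2]$.
\end{proposition}

\begin{pf}
See Appendix~\ref{app:limit}. \hfill$\blacksquare$
\end{pf}

We set $\mc E(\infty)=\mc E(\log2)$ and state the main result.

\begin{thm}\label{thm:main}
Consider the undirected CM of Section~\ref{sec:cm}, under \eqref{eq:eps}. There are constants $c$ and $k_0$ such that, for all $k\ge k_0$ and $R\in[0,\infty]$:
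\begin{enumerate}
\item[i)] every sequence of lists of rate $R$ satisfies w.h.p.
$$C(\mc L_n)/n\ge k\mc A-\sqrt k\,\mc E(R)-ck^{2/5};$$
\item[ii)] some sequence of lists of rate $R$ satisfies w.h.p.
$$C(\mc L_n)/n\le k\mc A-\sqrt k\,\mc E(R)+ck^{2/5},$$
and for $R=0$ each list can consist of one intervention.
\end{enumerate}
In particular, $C^*/n=k\mc A-\sqrt k\,\mc E(\log2)+O(k^{2/5})$ w.h.p.
\end{thm}

\begin{pf}
By Lemma~\ref{lem:mix}, we may take $\sigma=c_0/\sqrt k$, so that $W\sigma^{6/5}=O(nk^{2/5})$. The Azuma bound in its proof also shows that $\langle\one_S,\Delta\one_T\rangle\to0$ in probability for nonrandom sets $S,T$. Thus the terms $D(V_{\le l})$ are negligible. By \eqref{eq:gamma} and Proposition~\ref{prop:gauss}, every nonrandom sequence of codebooks satisfies w.h.p.
\begin{equation}\label{eq:code}
W\max_{\bS\in\mc C}G(\bS)=\sqrt k\,\E\max_{\bS\in\mc C}H(\bS)+O(nk^{1/3}).
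\end{equation}

i) The codebook $\{\bS(h):h\in\mc L_n\}$ does not depend on the links and has at most $|\mc L_n|$ elements. Combine Proposition~\ref{prop:low}, \eqref{eq:code} and Proposition~\ref{prop:limit}.

ii) Take a codebook attaining $\mc E_n(R)$. The advisor sends its element of largest gain, and the numbers \eqref{eq:alpha} for the associated partition, rounded to multiples of $\sigma^2$. The rounded numbers take boundedly many values as $n$ grows, so the rate is $R$. The planner applies \eqref{eq:decoder}, with marks independent of the network.

By Proposition~\ref{prop:dec}, \eqref{eq:price} and \eqref{eq:code}, w.h.p. the cost is as claimed, and the fraction of inactive agents is at most $2s/\min_aw_a\le\epsilon$. By Fubini's theorem, some fixed choice of marks does at least as well. With these marks, the possible messages define the list.

For $R=0$, fix one cut system and use $\alpha_m^-=u_{m-1}$ and $\alpha_m^+=u_m$. These are w.h.p. within $\sigma^2$ of \eqref{eq:alpha}, so no message is needed.

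The last claim follows by applying i) to the list of all interventions, and ii) with $R=\log2$. \hfill$\blacksquare$
\end{pf}

Theorem~\ref{thm:main} shows that statistical planning can be optimal to first order. Whenever $\mc A>0$, however, it loses an amount of order $\sqrt k$ per agent, and no message of $o(n)$ bits recovers a fixed share of that loss. One bit per agent recovers all of it, up to $O(k^{2/5})$. That bit says on which side of a cut the agent lies.

\section{Explicit Formulas for Regular Networks}\label{sec:reg}
For $\varsigma\in\{\pm1\}^n$, let $H_{\rm SK}(\varsigma)=(2n)^{-1/2}\sum_{i,j}g_{ij}\varsigma_i\varsigma_j$, and let
$$F_{\rm SK}(\beta)=\lim_n\frac1n\,\E\log\Big(2^{-n}\sum\nolimits_\varsigma e^{\beta H_{\rm SK}(\varsigma)}\Big).$$
This limit is given by the Parisi formula (\cite{Tal}). It equals $\beta^2/4$ for $\beta\le1$ (\cite{ALR}), and is strictly smaller for $\beta>1$ by the bound of \cite{Gue}. The Parisi constant is $\mathsf P_*=\lim_{\beta\to\infty}F_{\rm SK}(\beta)/\beta$.

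\begin{corollary}\label{cor:sk}
For the undirected $k$-regular CM with thresholds $\lfloor k/2\rfloor$ and $0<\epsilon<1/2$, Theorem~\ref{thm:main} holds with $\mc A=1/8$ and
$$4\mc E(R)=\inf_{\beta>0}\frac{R+F_{\rm SK}(\beta)}\beta.$$
This equals $\sqrt R$ for $R\le1/4$, is less than $\sqrt R$ for $R>1/4$, and equals $\mathsf P_*$ for $R\ge\log2$.
\end{corollary}

\begin{pf}
Cut systems correspond to vectors $\varsigma=2\one_S-\one$ with $|\sum_i\varsigma_i|\le2$. Since $(g_{ij})$ has operator norm $O(\sqrt n)$ w.h.p., $H=H_{\rm SK}/4+o(n)$ uniformly. As $\nu\le n^{O(1)}2^{-n}$, we get $f(\beta)\le F_{\rm SK}(\beta/4)$.

Conversely, by sign symmetry the SK Gibbs average of $(\sum_i\varsigma_i)^2$ has expectation $n$. So w.h.p. half the Gibbs mass lies within $n^{2/3}$ flips of a balanced vector. These flips change $H_{\rm SK}$ by $o(n)$, and each balanced vector is reached from $e^{o(n)}$ vectors. With Gaussian concentration, this gives $f(\beta)=F_{\rm SK}(\beta/4)$.

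For $R>0$, the choice $\beta=2\sqrt R$ gives the value $\sqrt R$ if $R\le1/4$, and less otherwise. If $R\le1/4$, convexity gives $F_{\rm SK}(\beta)\ge\beta\sqrt R-R$ for all $\beta$, so this choice is optimal. The last claim follows from $F_{\rm SK}(\beta)\ge\beta\mathsf P_*-\log2$, letting $\beta\to\infty$. \hfill$\blacksquare$
\end{pf}

At the transition, about $0.36$ bits per agent buy about $65\%$ of the value of full knowledge.

\begin{remark}
In the setting of Corollary~\ref{cor:sk}, fix $\delta>0$ and let $k$ be large. \citet[Theorem~1.7]{AMS} find w.h.p., in polynomial time, a bisection with at most $n(k/4-(\mathsf P_*-\delta)\sqrt k/2)$ links. They assume that the zero-temperature Parisi minimizer is strictly increasing, which is the main result of the preprint of \cite{Che}. Granting it, Proposition~\ref{prop:up} yields a polynomial-time intervention whose cost is within $\delta n\sqrt k$ of $C^*$.
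\end{remark}

The square-root law also holds in the directed CM, the random network model of \cite{CMCF}. There the whole activation order matters, not only a cut.

\begin{thm}\label{thm:dir}
Consider the directed CM with all degrees $k$ and thresholds $\lfloor\theta k\rfloor$, where $0<\theta<1$ and $0<\epsilon<1-\theta$. Let $\omega=\theta^2/2-2\theta^3/3+\theta^4/4$. For fixed $R\in[0,\omega/16)$, the two bounds of Theorem~\ref{thm:main} hold with $\mc A=\theta^2/2$, with $\sqrt{2\omega R}$ in place of $\mc E(R)$, and with error $o(\sqrt k)$ as $k\to\infty$.
\end{thm}

\begin{pf}
See Appendix~\ref{app:dir}. \hfill$\blacksquare$
\end{pf}

\section{Conclusion}\label{sec:conc}
For linear costs on undirected random networks of large degree, we have determined to second order the least cost of a cascade at every information rate. The reduction to cuts also holds on deterministic expanders. Our results do not cover nonlinear or agent-dependent costs, heavy-tailed degrees, or the exact optimum at a fixed degree. On directed networks, the constant at large rates remains open.

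\appendix
\section{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}
We work with the unconditioned pairing. A switching changes $\max_{\mc K}\Gamma$ by $O(1)$, so w.h.p. this maximum is within $o(n)$ of its mean. It remains to compare means.

\emph{Independent links.} Independently of the pairing, draw a multinomial vector $\tilde\kappa$ with $W$ trials and probabilities $\pi$. Reassign as few stubs as possible to other agents so that the degrees become $\tilde\kappa$. In the directed case, do this independently for out- and in-stubs. The new multigraph has the law of $W/\chi$ independent links with endpoints drawn from $\pi\otimes\pi$. Let $\tilde\Gamma$ denote the link sum for it. By Cauchy--Schwarz, the number $m$ of reassigned stubs satisfies $\E m^2\le nW$.

Condition on the reassignment. The difference $\Gamma(K)-\tilde\Gamma(K)$ is determined by the partners of those $m$ stubs. Revealing them one at a time shows that it is sub-Gaussian about its mean, with variance proxy $O(m)$. Since $K\kappa=K'\kappa=0$, the terms of this mean that are linear in the degree changes vanish, and the mean is $O(m^2/W+1)$. Therefore
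$$\E\max_{\mc K}|\Gamma-\tilde\Gamma|=O\big(\sqrt{n\,\E m}+n\big)=O(nk^{1/4}).$$

\emph{Gaussian links.} The vector $\tilde\Gamma\in\mathbb R^{\mc K}$ is a sum of $W/\chi$ independent centered vectors with bounded entries. Replace them one at a time by Gaussian vectors with the same covariance. The final sum has the law of $\sqrt kH$.

For $0<t\le1$, the function $\Lambda(x)=t^{-1}\log\sum_Ke^{tx_K}$ is within $bn/t$ of $\max_Kx_K$. Let $X$ be either version of the summand being replaced, and $Y$ the sum of the others. Let $\mathsf g$ denote the average over $K$ with weights proportional to $e^{tY_K}$. Then
\begin{align*}
\Lambda(Y+X)-\Lambda(Y)&=t^{-1}\log\mathsf g(e^{tX})\\
&=\mathsf g(X)+\tfrac t2\mathrm{Var}_{\mathsf g}(X)+\mathrm{rem},
\end{align*}
where Taylor's formula and Jensen's inequality give
$$|\mathrm{rem}|\le2t^2\,\mathsf g(|X|^3e^{|X|})\,\mathsf g(e^{|X|}).$$
Since $X$ is independent of $Y$, the first two terms have the same expectation for both versions. Each entry of $X$ is bounded, or Gaussian with bounded variance, so $\E|\mathrm{rem}|=O(t^2)$. The total error is $O(nkt^2+n/t)$. Take $t=k^{-1/3}$. \hfill$\blacksquare$

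\section{Proof of Proposition \ref{prop:limit}}\label{app:limit}
\emph{Convergence of $\mc E_n$.} Let $r(\bS,\tilde\bS)$ be the matrix with entries $\pi(S_l\cap\tilde S_j)-\theta_l\theta_j$, for $l,j\in\mc B$. Let $r_0$ have entries $\min(\theta_l,\theta_j)-\theta_l\theta_j$. With $|\cdot|$ the Frobenius norm, $\E H(\bS)H(\tilde\bS)=n|r(\bS,\tilde\bS)|^2/2+O(1)$, so
\begin{equation}\label{eq:incr}
\E(H(\bS)-H(\tilde\bS))^2=n\big(|r_0|^2-|r(\bS,\tilde\bS)|^2\big)+O(1).
\end{equation}

Take codebooks for $n_1$ and $n_2$ agents, with independent fields $H_1,H_2$, and let $n=n_1+n_2$. The union of two codewords becomes a cut system on $n$ agents after moving $O(1)$ agents. For two such unions, $nr=n_1r_1+n_2r_2+O(1)$. By convexity of $|\cdot|^2$ and \eqref{eq:incr}, the increment variances of $H$ dominate those of $H_1+H_2$ up to $O(1)$.

Add independent normal variables of variance $O(1)$ to the values of $H$. This makes the domination exact and changes the expected maximum by $O(\sqrt n)$. The Sudakov--Fernique inequality gives
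\begin{multline*}
n\,\mc E_n\big((n_1R_1+n_2R_2)/n\big)\\
\ge n_1\mc E_{n_1}(R_1)+n_2\mc E_{n_2}(R_2)-O(\sqrt n).
\end{multline*}
Also $0\le\mc E_n(R)\le O(\sqrt R)$ by the Gaussian maximal inequality, and $\mc E_n$ is constant beyond $\log2$.

If a sequence $a_n=O(n)$ is superadditive up to $O(\sqrt n)$, then $a_n/n$ converges (\cite{BE}). Taking $R_1=R_2$ shows that $\mc E_n$ has a pointwise limit $\mc E$. Taking $n_1=n_2$ shows that $\mc E$ is midpoint concave. Being monotone and $O(\sqrt R)$, it is concave and continuous. The convergence is uniform because each $\mc E_n$ is monotone.

\emph{Duality.} We claim that
\begin{equation}\label{eq:leg}
f_n(\beta)=\sup\nolimits_{R\ge0}\big(\beta\mc E_n(R)-R\big)+o(1).
\end{equation}
The proof uses only that $H$ is a centered Gaussian field of variance $O(n)$ on $e^{O(n)}$ points, whose law is invariant under a group with $n^{O(1)}$ orbits.

Let $\nu_{\mc C}$ be the uniform law on a codebook. Then
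$$\E\log\nu_{\mc C}(e^{\beta H})\ge\beta\,\E\max\nolimits_{\mc C}H-\log|\mc C|.$$
By concavity of the logarithm, averaging $\nu_{\mc C}$ over the group does not decrease the left-hand side. The averaged law is at most $n^{O(1)}\nu$. This proves the inequality $\ge$ in \eqref{eq:leg}.

Conversely, take an integer $j_0=O(n)$ with $\min\nu\ge e^{-j_0}$. Let $q_j$ be the largest number with $\nu(H\ge q_j)\ge e^{-j}$. Splitting the values of $H$ at these levels gives
$$\nu(e^{\beta H})\le\sum\nolimits_{j=1}^{j_0}e^{1-j+\beta q_j}.$$
Let $\mc C_j$ consist of $\lceil n^2e^j\rceil$ independent samples from $\nu$, independent of $H$. Except with probability $j_0e^{-n^2}$, we have $\max_{\mc C_j}H\ge q_j$ for all $j$. The exceptional event contributes $o(1)$ to expectations, so
$$nf_n(\beta)\le\E\max\nolimits_j\big(\beta\max\nolimits_{\mc C_j}H-j\big)+O(\log n).$$
Given the samples, Gaussian concentration lets us exchange $\E$ and $\max_j$ at a cost $O(\sqrt{n\log n})$. Since $\log|\mc C_j|\le j+O(\log n)$, this proves \eqref{eq:leg}.

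Thus $f(\beta)=\sup_R(\beta\mc E(R)-R)$ exists. As $\mc E$ is concave, continuous and non-decreasing, Legendre duality gives the stated formula.

\emph{Positivity.} Suppose $\mc B\ne\emptyset$. Build each $S_l$ by adding the agents of $V_l$ in uniformly random order. Consider two independent such systems. The off-diagonal entries of $r$ equal those of $r_0$ up to $O(1/n)$. The $l$-th diagonal entry concentrates, with exponentially small tails, at
$$z_{l-1}+\frac{(\theta_l-z_{l-1})^2}{z_l-z_{l-1}}-\theta_l^2\ \in\ [0,\theta_l-\theta_l^2).$$
For small $R$, a union bound therefore gives a codebook of size $\lfloor e^{nR}\rfloor$ on which all the variances \eqref{eq:incr} exceed a fixed positive multiple of $n$. Sudakov's minoration bounds $\mc E(R)/\sqrt R$ from below. Monotonicity extends the bound to $R\le\log2$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:dir}}\label{app:dir}
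Fix $M\ge2$. Consider ordered partitions $\bB=(B_1,\dots,B_{M+1})$ whose first $M$ blocks have size $\lfloor\theta n/M\rfloor$. For large $n$ they are adapted, with only the last block free. For $i\in B_m$ and $j\in B_p$, let $K^0_{ij}$ be $1$ if $p<m\le M$, $1/2$ if $p=m\le M$, and $0$ otherwise. Obtain $K_{\bB}$ from $K^0$ by subtracting row and column means and adding the overall mean. Its entries lie in $[-2,2]$, and regularity gives
\begin{equation}\label{eq:dir}
\frac{\Gamma(K_{\bB})}W=\frac12\sum_{m\le M}\langle\one_{B_m},\Delta(\one_{U_{m-1}}+\one_{U_m})\rangle.
\end{equation}
Hence $\Psi=\theta^2/2-\Gamma(K_{\bB})/W+o(1)$.

The variance of $H(K_{\bB})$ is $(\omega_M+o(1))n$ for some $\omega_M$. As $M\to\infty$, $\omega_M$ tends to the squared $L^2$ norm of the doubly centered kernel $\one\{u<t<\theta\}$ on $[0,1]^2$. This is $\theta^2/2-\theta^3/3-\theta^3/3+\theta^4/4=\omega$. Define $\mc E_n$ and $f_n$ for this field, with $\nu$ uniform. Then
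\begin{equation}\label{eq:ann}
\mc E_n(R)\le\sqrt{2(\omega_M+o(1))R}.
\end{equation}

\emph{Upper bound on the cost.} For two independent uniform partitions, let $q$ be the empirical law of the pair of block labels, and $q_0$ the product of its marginals. A given $q$ has probability at most $n^{O(1)}e^{-n\mathrm{KL}(q\|q_0)}$.

The covariance of the two field values is $n$ times a quadratic form in $q$, with coefficients bounded by $4$. Since $K_{\bB}$ is doubly centered, $q$ may be replaced by $q-q_0$ in this form. By Pinsker's inequality, the covariance is at most $8n\,\mathrm{KL}(q\|q_0)$.

For $\beta^2\le1/8$, the second moment of $\nu(e^{\beta H})$ is thus at most $n^{O(1)}$ times its squared mean. The Paley--Zygmund inequality and Gaussian concentration give $f_n(\beta)\to\beta^2\omega_M/2$. The function $\beta\sqrt{2\omega_MR}-R$ attains this value only at its maximizer $R=\beta^2\omega_M/2$. So by \eqref{eq:leg} and \eqref{eq:ann}, for every $R\le\omega_M/16$ there are $R_n\to R$ with $\mc E_n(R_n)\to\sqrt{2\omega_MR}$.

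Use the corresponding codebooks with Propositions~\ref{prop:dec} and~\ref{prop:gauss}, as in the proof of Theorem~\ref{thm:main}(ii). The resulting lists have, w.h.p., cost per agent at most $k\theta^2/2-\sqrt{2\omega_MRk}+O_M(k^{2/5})$.

\emph{Lower bound on the cost.} Let $h$ be successful. We may assume $C(h)\le W\theta^2/2$, so Lemma~\ref{lem:order} applies with $J=(0,\theta)$. Let $\bB$ be obtained by cutting the activation order into blocks, and $\bB(h)$ by cutting the order of decreasing $h_i$.

Let $\Theta$ be the sum, over links inside one of $B_1,\dots,B_M$, of $+1$ for a link to an earlier agent and $-1$ otherwise. Lemma~\ref{lem:order}(i) gives
$$C(h)\ge W\theta^2/2-\Gamma(K_{\bB})-\Theta/2-O(nk^{2/5}).$$
By Lemma~\ref{lem:order}(iii) and the nesting argument of Proposition~\ref{prop:low}, the sets $U_m$ of $\bB$ and $\bB(h)$ differ by weight $O(\sqrt\eta)$. By \eqref{eq:dir} and mixing, replacing $\bB$ by $\bB(h)$ changes $\Gamma$ by $O_M(W\sigma\eta^{1/4})=O_M(nk^{2/5})$.

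We bound $\Theta$ for all orders at once by repeated halving, following \cite{Veg}. Halve the first $M$ blocks along the order, as evenly as possible, until there are between $k$ and $2k$ parts. The $d$-th halving is described by a labeling of the agents with $N_d=M2^d+1$ labels. The links it separates contribute $X_d^+-X_d^-$ to $\Theta$, where $X_d^\pm$ count the links in the two directions between sibling halves. For a fixed labeling, these counts have equal means, of order at most $W/N_d$.

For $X=\sum_ea_{e,\varpi(e)}$ with $a_{e,e'}\in[0,1]$ and $\varpi$ a uniform permutation, \citet[Proposition~1.1]{Cha} gives
$$\mathbb P(|X-\E X|\ge b)\le2e^{-b^2/(4\E X+2b)}.$$
By a union bound over at most $N_d^n$ labelings, w.h.p.
$$|X_d^+-X_d^-|=O\big(n\sqrt{k\log N_d/N_d}+n\log N_d\big)$$
for all $d$ and all orders. The same inequality bounds the number of links never separated by $O(n\log k)$. Summing over $d$,
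$$|\Theta|=O\big(n\sqrt{k\log M/M}+n\log^2k\big),$$
with a constant independent of $M$.

Finally, $\{\bB(h):h\in\mc L_n\}$ does not depend on the links. Proposition~\ref{prop:gauss} and \eqref{eq:ann} give, w.h.p.,
\begin{multline*}
C(\mc L_n)/n\ge k\theta^2/2-\sqrt{2\omega_MRk}\\
-O\big(\sqrt{k\log M/M}\big)-O_M(k^{2/5}).
\end{multline*}
Let $k\to\infty$ and then $M\to\infty$ in both bounds. \hfill$\blacksquare$
\end{document}
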